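# A SHORT PROOF OF IDENTIFIABILITY FOR GAUSSIAN MIXTURES WITH PROBIT DROPOUT

Claude

*Autonomous unpublished manuscript*

Single-cell expression data can be modeled by a finite Gaussian mixture whose coordinates are randomly replaced by zeros. Wu and Luo (2022) showed that this model is identifiable up to label switching when the components are distinct and dropout follows a gene-specific probit law shared by all cell types. Their proof builds on a general theory of nonignorable missing data. We give a short, self-contained proof of their theorem. The dropout slope of a gene is obtained in closed form by comparing its observed log-expression density at $t$ and $-t$ as $t\to\infty$. The intercept then follows because a density integrates to one, and division recovers the mixture. No restriction on the signs of the slopes is needed.

*Key words and phrases.* Gaussian mixture, identifiability, nonignorable dropout, probit selection, tail symmetry.

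## 1. Introduction.

In single-cell RNA-sequencing, weakly expressed genes are often recorded as zeros, and the cell types are unknown. The Bayesian latent Gaussian graph mixture model (BLGGM) of Wu and Luo (2022) describes the cell types by a Gaussian mixture and the zeros by a probit function of the latent expression. Each precision matrix is read as a gene network. This reading requires that the observed distribution determine the parameters, which is the content of their Theorem 2.1.

Without dropout the question is classical. Teicher (1963) proved that finite mixtures of univariate normal distributions are identifiable, and Yakowitz and Spragins (1968) treated the multivariate case. With dropout, one observes the product of an unknown mixture density and an unknown selection probability. The difficulty is to separate the two factors.

The closest earlier work is Miao, Ding and Geng (2016), on which the proof of Wu and Luo is based. Their Theorem 4 identifies a scalar normal mixture under a known link satisfying two tail conditions. Sportisse et al. (2021) studied mixtures with component-dependent missingness, including a Gaussian–probit example, through an ordering of the components. Morikawa, Kano and Sugasawa (2026, Theorem S4) used the tails of Gaussian mixtures under probit selection to identify an ignorability property, without claiming to identify the mixture parameters.

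Our proof separates the two factors before considering any individual component. It has three steps. (1) The logarithm of a Gaussian mixture density is symmetric up to an error of order $t$, whereas a probit factor with nonzero slope creates an asymmetry of order $t^2$. The slope can therefore be read from the observed density. (2) Given the slope, only one intercept yields a latent density of total mass one. (3) Dividing out the dropout probabilities leaves an ordinary Gaussian mixture.

The contribution is the formula in step (1) and the resulting shortcut. Canceling a symmetric factor by reflection is familiar from skew-normal distributions (Azzalini (1985)), and exact symmetry has been used against selection bias by Ma, Kim and Genton (2013). Here approximate symmetry is enough. Step (2) is the usual inverse probability weighting identity (Horvitz and Thompson (1952), Scharfstein, Rotnitzky and Robins (1999)). Step (3) ends with the classical theorem on Gaussian mixtures, which we prove by Teicher's dominant-term method so that no outside result is needed.

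## 2. Method.

### 2.1. *The model.*

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The latent log-expression $\boldsymbol\theta=(\theta_1,\ldots,\theta_G)$ of a cell has density

$$
f(\mathbf y)=\sum_{k=1}^K\pi_k\,\mathrm N(\mathbf y;\boldsymbol\mu_k,\boldsymbol\Omega_k^{-1}),\qquad \mathbf y\in\mathbb R^G,
\tag{1}
$$

where the weights $\pi_k$ are positive and sum to one, and each $\boldsymbol\Omega_k$ is positive definite. Given $\boldsymbol\theta$, the coordinates of the observation $\mathbf X=(X_1,\ldots,X_G)$ are independent, with

$$
X_g=\begin{cases}0&\text{with probability }\Phi(\lambda_{g0}+\lambda_{g1}\theta_g),\\ e^{\theta_g}&\text{otherwise.}\end{cases}
\tag{2}
$$

Put $\boldsymbol\lambda_0=(\lambda_{g0})_{g\le G}$ and $\boldsymbol\lambda_1=(\lambda_{g1})_{g\le G}$. Wu and Luo assume $\lambda_{g1}<0$. We allow all real values.

### 2.2. *Identifiability.*

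The likelihood of $n$ independent cells is a product of $n$ single-cell densities. Suppose that two parameter sets have the same likelihood at every data matrix. Taking $n$ identical cells and extracting the $n$th root shows that they give the same law of $\mathbf X$. The following statement therefore contains Theorem 2.1 of Wu and Luo (2022).

**THEOREM 2.1.** *Suppose that two parameter sets of model (1)–(2), the second marked by asterisks, give the same law of $\mathbf X$. Then $\boldsymbol\lambda_0=\boldsymbol\lambda_0^*$, $\boldsymbol\lambda_1=\boldsymbol\lambda_1^*$ and $f=f^*$. If the pairs $(\boldsymbol\mu_k,\boldsymbol\Omega_k)$ are distinct within each set, then also $K=K^*$, and there is a permutation $\rho$ of $\{1,\ldots,K\}$ such that*

$$
(\pi_k,\boldsymbol\mu_k,\boldsymbol\Omega_k)=(\pi^*_{\rho(k)},\boldsymbol\mu^*_{\rho(k)},\boldsymbol\Omega^*_{\rho(k)}),\qquad k=1,\ldots,K.
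$$

Distinctness is a condition on the parameter space, so it applies to both sets. Otherwise a component could be split into two copies, changing $K$ but not $f$. The proof is in Section 3.

### 2.3. *Connection to earlier identifiability results.*

For a link $F$, Condition B of Miao, Ding and Geng (2016) requires that a difference $F(\alpha+\beta z)-F(z)$ never be asymptotic to a nonzero multiple of $e^{-\delta_1z^2-\delta_2z}$. For the probit link this is a fine property. For example, $\Phi(2z)-\Phi(z)\sim\phi(z)/z$, so the condition holds here only because of the factor $1/z$ in Mills' ratio. Using that route means verifying the conditions, proving the general scalar theorem, and then passing to several genes.

The argument below replaces the verification and the scalar theorem by one limit and one monotonicity observation. It needs only the leading order of $\log\Phi$, and it neither orders nor matches components while dropout is present. The freedom in the sign of the slope is already part of the scalar theorem of Miao, Ding and Geng. Our comparison rests on the published statements of these results, as we did not have access to the full supplementary proofs of the papers cited.

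## 3. Proof of Theorem 2.1.

Set $a_g=-\lambda_{g0}$ and $b_g=-\lambda_{g1}$, so that gene $g$ is retained with probability $\Phi(a_g+b_g\theta_g)$. Let $f_g$ be the density of $\theta_g$, which is a finite mixture of univariate normal densities. By (2), the subprobability densities of $\log X_g$ on the event $\{X_g>0\}$, and of $(\log X_1,\ldots,\log X_G)$ on the event that no gene drops out, are

$$
p_g(t)=f_g(t)\,\Phi(a_g+b_gt),\qquad p(\mathbf y)=f(\mathbf y)\prod_{g=1}^G\Phi(a_g+b_gy_g).
\tag{3}
$$

These functions are positive and continuous, so the law of $\mathbf X$ determines them at every point. We recover the parameters from them.

### 3.1. *Recovering the slopes.*

We show that

$$
\lim_{t\to\infty}\frac1{t^2}\log\frac{p_g(t)}{p_g(-t)}=\frac{b_g|b_g|}{2}.
\tag{4}
$$

Since $b\mapsto b|b|$ is one-to-one, this determines $b_g$. By (3),

$$
\log\frac{p_g(t)}{p_g(-t)}=\log\frac{f_g(t)}{f_g(-t)}+\log\frac{\Phi(a_g+b_gt)}{\Phi(a_g-b_gt)}.
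\tag{5}
$$

Every normal density satisfies $\mathrm N(t;m,s^2)=e^{2mt/s^2}\,\mathrm N(-t;m,s^2)$. Let $c$ be the largest value of $2|m|/s^2$ among the components of $f_g$. Summing over the components gives

$$
e^{-ct}f_g(-t)\le f_g(t)\le e^{ct}f_g(-t),\qquad t\ge0.
$$

Thus the first term on the right of (5) is $O(t)$.

For $x\ge1$ we have

$$
\phi(x+1)\le\int_x^\infty\phi(u)\,du\le\int_x^\infty u\phi(u)\,du=\phi(x),
$$

so $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$. If $b_g>0$, then $\Phi(a_g+b_gt)\to1$, and the second term on the right of (5) is $b_g^2t^2/2+o(t^2)$. Changing the sign of $b_g$ changes the sign of that term, and it vanishes when $b_g=0$. This proves (4).

### 3.2. *Recovering the intercepts.*

With $b_g$ known, $a_g$ is the unique solution $a$ of

$$
\int_{-\infty}^{\infty}\frac{p_g(t)}{\Phi(a+b_gt)}\,dt=1.
\tag{6}
$$

Indeed, the integrand equals the probability density $f_g$ when $a=a_g$. It is everywhere larger than $f_g$ when $a<a_g$, and everywhere smaller when $a>a_g$.

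Hence $\boldsymbol\lambda_0=\boldsymbol\lambda_0^*$ and $\boldsymbol\lambda_1=\boldsymbol\lambda_1^*$. Dividing $p$ in (3) by the product of probit factors, which is now known and is positive, gives $f=f^*$.

### 3.3. *Recovering the components.*

It remains to check that distinct Gaussian densities are linearly independent. The density $\mathrm N(\mathbf y;\boldsymbol\mu,\boldsymbol\Omega^{-1})$ is a positive multiple of $e^{q(\mathbf y)}$, where

$$
q(\mathbf y)=\mathbf y^\top\boldsymbol\Omega\boldsymbol\mu-\tfrac12\mathbf y^\top\boldsymbol\Omega\mathbf y .
$$

Distinct pairs $(\boldsymbol\mu,\boldsymbol\Omega)$ give distinct polynomials $q$, all vanishing at the origin.

Suppose that $\sum_{j=1}^J c_je^{q_j}\equiv0$, with $J\ge1$, distinct $q_j$ and all $c_j\ne0$. The polynomial $\prod_{i<j}(q_i-q_j)$ is nonzero, so there is a point $\mathbf v$ at which the values $q_j(\mathbf v)$ are distinct. For $i\ne j$, the polynomial $t\mapsto q_i(t\mathbf v)-q_j(t\mathbf v)$ vanishes at $t=0$ but not at $t=1$. It therefore tends to $+\infty$ or $-\infty$ as $t\to\infty$. Relabel so that $q_1(t\mathbf v)$ is eventually the largest. Then

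$$
0=\sum_{j=1}^J c_j\,e^{q_j(t\mathbf v)-q_1(t\mathbf v)}\longrightarrow c_1,
$$

a contradiction.

Applying this to $f-f^*=0$ shows that each Gaussian density has the same total weight in $f$ as in $f^*$. The weights are positive. When the components within each mixture are distinct, the two lists of weighted components therefore agree up to order. $\square$

## 4. Discussion.

Equations (4) and (6) express the dropout coefficients of each gene through its own observed distribution. They use only that $f_g$ is a positive continuous density with

$$
\log\frac{f_g(t)}{f_g(-t)}=o(t^2),\qquad t\to\infty.
\tag{7}
$$

Once the coefficients are known, reweighting the cells without zeros by the reciprocal of the product in (3) recovers the law of $\boldsymbol\theta$. Thus, under mechanism (2), the coefficients and the latent law are identifiable within the class of all latent laws whose marginals have positive continuous densities satisfying (7). This class includes finite mixtures of multivariate $t$ distributions, for which the left side of (7) is bounded.

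Condition (7) cannot simply be removed, as a variant of Example 1 in Miao, Ding and Geng (2016) shows. For $G=1$, the latent density $\phi(t)$ with retention probability $\Phi(t)$ gives the same observed law as the latent density $2\phi(t)\Phi(t)$ with retention probability $1/2$.

The argument has two limitations. First, a logistic link contributes only a term of order $t$ to (5), which is the same order as the asymmetry of the mixture, so the method does not apply to it. Second, the factorization (3) requires dropout coefficients that are common to all cell types. The extension with cell-type-specific coefficients, proposed by Wu and Luo as future work, is not covered.
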